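\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Parameter-Adaptive Dynamic Pricing without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who learns a demand curve by posting prices rarely knows how smooth the curve is. For H\"older demand with known exponent $\beta$ and unknown constant $L$, Gong and Zhang proved a regret bound of order $(1+L)\sqrt{\beta}\,T^{\frac{\beta+1}{2\beta+1}}\log^{3/2}T$. We reduce this to
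\[
\sqrt{(\beta+1)T}+\big(1+L^{\frac1{\beta+1}}\big)T^{\frac{\beta+1}{2\beta+1}} .
\]
The bound follows from an oracle inequality. A policy with a single input $B$ has expected regret $O(B+T\inf_n\{n/B+\cE_n(f)\})$ for every demand function $f$ and every horizon $T$. Here $\cE_n(f)$ is the uniform distance from $f$ to the polynomials of degree less than $n$, and the hidden constant is universal. We also prove matching lower bounds: for any other policy, one value of $B$ does as well, up to a universal constant, on all H\"older classes with $L\ge\lceil\beta\rceil!$ simultaneously.
\end{abstract}

\section{Introduction}

A seller who does not know the demand curve has to learn it from sales, and every price posted for the sake of learning gives up some revenue. The size of this loss depends on the regularity of the curve. If expected demand is H\"older smooth with exponent $\beta$ and constant $L$, the optimal regret over $T$ periods is $T^{(\beta+1)/(2\beta+1)}$ up to logarithmic factors \cite{WCS}. The first policies to reach this rate took both $\beta$ and $L$ as inputs.

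Gong and Zhang \cite{GZ} removed the need to know $L$. For a price interval of length $D$ and confidence level $1-\delta$, their Theorem~3.1 bounds the regret by
\begin{equation}\label{eq:GZ}
O\Big((1+L)\,p_{\max}\,D^{\frac{\beta}{2\beta+1}}\,\lceil\beta\rceil^{1/2}\,\log^{3/2}(T/\delta)\;T^{\frac{\beta+1}{2\beta+1}}\Big).
\end{equation}
This leaves several gaps. The bound exceeds the known lower bound by a logarithmic factor. It is linear in $L$, whereas a seller who knows $L$ pays only $L^{1/(2\beta+1)}$. The right dependence on $\beta$ is posed in \cite{GZ} as an open problem. Finally, the policy needs $\beta$ unless the demand is self-similar.

We address these points with one policy. It approximates revenue by a single polynomial on the whole price range and lowers the degree over time. Logarithms usually enter such an analysis in three places: a union bound over prices, the amplification of approximation error by least squares, and a sum over candidate models. We avoid the first by controlling moments only, and by letting a wrongly discarded price region be examined again. We avoid the second with estimators of minimal weighted $\ell_1$ norm. For the third, a weighted Bernstein inequality shows that different degrees incur their regret on essentially different parts of the price range.

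The contributions are as follows.
\begin{itemize}
\item \emph{An oracle inequality.} Theorem~\ref{thm:oracle} bounds the regret on an arbitrary demand function in terms of its polynomial approximation errors. It has no logarithmic factor and its constant is universal.
\item \emph{A sharper regret bound.} In the setting of \eqref{eq:GZ}, Theorem~\ref{thm:holder} removes the logarithm, replaces $1+L$ by $1+L^{1/(\beta+1)}$, and moves $\sqrt\beta$ from the leading term to a term of order $\sqrt T$.
\item \emph{Matching lower bounds.} The exponent $1/(\beta+1)$ and the term $\sqrt{\beta T}$ are both necessary. For $L\ge\lceil\beta\rceil!$ we determine, up to universal constants, the minimax regret and all trade-offs achievable when $\beta$ and $L$ are unknown (Theorem~\ref{thm:lower} and Corollary~\ref{cor:frontier}).
\end{itemize}

\subsection{Related work}

\textbf{Nonparametric dynamic pricing.}
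Wang, Chen and Simchi-Levi \cite{WCS} identified the exponent $(\beta+1)/(2\beta+1)$ using local polynomials and optimism. Bu, Simchi-Levi and Wang \cite{BSW} added a linear contextual effect and obtained the factor $L^{1/(2\beta+1)}$ for known $L$. Ye and Jiang \cite{YJ} showed that the minimax rate is unattainable when $\beta$ is unknown, and recovered it under self-similarity. Gong, Zhang, Miao and Zhang \cite{GZMZ} extended the layered method to a single-index model with known smoothness. All of these upper bounds carry logarithmic factors.

\textbf{Continuum-armed bandits.}
When the parameters are known and $\beta\le2$, the logarithm can be avoided by running MOSS \cite{AB} on a grid; see \cite[Proposition~1]{Had} and \cite{MS}. This method cannot exploit higher smoothness. For general $\beta$, Liu, Wang and Singh \cite{LWS} obtain the optimal exponent with logarithmic factors. For the closely related Mat\'ern classes, the bounds of Ma and Scarlett \cite{MS} match below smoothness $2$ and differ by $\sqrt{\log T}$ from there on.

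One recent claim points the other way. Theorem~3 of \cite{PTPK} states a lower bound with an extra factor $(\log T)^{\beta/(2\beta+1)}$ for all sequential strategies, under additive noise such as Gaussian noise. For $\beta\le1$ that statement is already incompatible with \cite[Proposition~1]{Had}. Our results show that, with bounded feedback, there is no such factor for any $\beta$.

\textbf{The cost of adaptation.}
Locatelli and Carpentier \cite{LC} proved that unknown smoothness has a polynomial cost. The work closest to ours is Hadiji's \cite{Had}. For rewards that fall by at most $L|x-x^*|^\beta$ away from a maximizer $x^*$, he obtains regret
\begin{equation}\label{eq:Had}
O\Big(\log^{3/2}B\cdot\max\big\{B,\;TL^{\frac1{\beta+1}}B^{-\frac\beta{\beta+1}}\big\}\Big)
\end{equation}
for any input $B\ge\sqrt T$, and a lower bound of the same form without the logarithm. His condition does not follow from H\"older smoothness when $\beta>2$. The form of the trade-off \eqref{eq:Had} is his, and so is the idea of passing from rich models to poor ones while remembering a good action. Related trade-offs, again up to logarithms, appear in \cite{LWS,ZM}.

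\textbf{Misspecification and other tools.}
In a general $n$-dimensional linear bandit, an approximation error can be amplified by about $\sqrt n$ \cite{LSW}. Maran and Szepesv\'ari \cite{MaSz} study this amplification for kernels and discuss its effect on polynomial approximation. Our policy amplifies the error only by a constant.

Several of our components are classical. The estimator comes from optimal recovery \cite{MR}. Refinement by layers of precision goes back to \cite{Auer}, and adaptive cells to \cite{KSU}. The knockout tournament follows \cite{FRPU,EMM}, and the pacing rule is modelled on conservative bandits \cite{WSLS}. Lemma~\ref{lem:bernstein} is a variant of Bernstein's inequality for rational functions \cite{BE}.

\textbf{Notations.}
The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write $u_+=\max\{u,0\}$. For a random variable $X$, let $\|X\|_6=(\E|X|^6)^{1/6}$ and $\|X\|_{6\mid\cF}=(\E[|X|^6\mid\cF])^{1/6}$. The space of real cosine polynomials of degree at most $n$ is $\cC_n$.

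\section{Basic Setting}

We use the model of \cite{GZ}. Let $0\le p_{\min}<p_{\max}$ and $D=p_{\max}-p_{\min}$. In period $t$ the seller posts $p_t\in[p_{\min},p_{\max}]$ and sees a demand $d_t\in[0,1]$. Given $p_t$ and the past, the mean of $d_t$ is $f(p_t)$, where $f:[p_{\min},p_{\max}]\to[0,1]$ is measurable and unknown. A policy may randomize. It is judged by the expectation of
\[
\Reg(T)=\sum_{t=1}^T\Big(\sup_p\,pf(p)-p_tf(p_t)\Big).
\]

\begin{definition}[H\"older class]
For $\beta,L>0$ put $\varpi=\lceil\beta\rceil-1$. The class $\cH(\beta,L)$ consists of the $\varpi$ times differentiable functions $f:[p_{\min},p_{\max}]\to[0,1]$ such that $|f^{(\varpi)}(p)-f^{(\varpi)}(p')|\le L|p-p'|^{\beta-\varpi}$ for all $p,p'$.
\end{definition}

This is the smoothness condition of \cite{GZ}, extended to all $\beta>0$. Our main theorem does not assume it. Instead it measures the complexity of $f$ by
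\[
\cE_n(f)=\min_{\deg q<n}\ \sup_p|f(p)-q(p)|,\qquad n=1,2,\dots,
\]
where $q$ ranges over real polynomials.

\section{Pricing with Polynomials of Decreasing Degree}

We first describe the policy and then bound its regret. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Algorithm design}

The only tuning parameter of Algorithm~\ref{alg} is a number $B\ge1$, which acts as a budget for exploration. Rounding it up, we assume $B=2^K$ with $K$ an integer. Stage $k$ uses polynomials of degree $B2^{-k}$ and tries to find a price that is optimal to within order $2^{-k}$. It receives an \emph{incumbent} price from the previous stage and passes one to the next. Throughout, $\eta=1/64$.

\begin{algorithm}[ht]
\caption{Pricing with polynomials of decreasing degree}\label{alg}
\begin{algorithmic}[1]
\Require $B=2^K$ and the price range
\State $z_0\gets0$
\For{stage $k=0,1,\dots,K$}
 \State $\eps\gets2^{-k}$, \ $n\gets B\eps$, \ $z\gets z_k$
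 \State Sample $z$ exactly $\lceil\sqrt n\,\rceil\eps^{-2}$ times and let $v$ be the mean feedback \Comment{benchmark}
 \State $\cD_0\gets\{(i\pi/(4n),\,1):i=0,\dots,4n\}$
 \For{layer $\ell=0,1,\dots,k$}
  \State Form the cells of $\cD_\ell$ with floor $\delta_\ell=2^{-\ell}$
  \State For each $(x_i,s_i)\in\cD_\ell$, query $x_i$ afresh $\lceil s_i^{-2}\rceil$ times, with mean feedback $\bar Y_i$
  \State $\cD_{\ell+1}\gets\cD_\ell$
  \For{each cell $I$}
   \State Let $x_I$ be the leftmost maximizer on $I$ of the estimate $\hat g_I$ in \eqref{eq:est}
   \If{$\hat g_I(x_I)\ge v-\sigma_I/\eta$} append $(x_I,\eta\sigma_I)$ to $\cD_{\ell+1}$ \Comment{$I$ is \emph{retained}}
   \EndIf
  \EndFor
 \EndFor
 \State $z_{k+1}\gets$ winner of the tournament among $z$ and the nodes of $\cD_{k+1}$ with $s_i\le\eps$
\EndFor
\State Post $z_{K+1}$ forever
\Statex \emph{Every query, in a layer or in a tournament, is followed by the pacing rule.}
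\end{algorithmic}
\end{algorithm}

\textbf{Normalization.}
Prices are indexed by an angle $x\in[0,\pi]$ through $p(x)=p_{\min}+D(1-\cos x)/2$. Put
\[
g(x)=\frac{p(x)f(p(x))}{p_{\max}}\in[0,1],\qquad g^*=\sup g,\qquad\Delta(x)=g^*-g(x).
\]
Then $g$ is within uniform distance $\cE_n(f)$ of $\cC_n$. To \emph{sample} $x$, the seller posts $p(x)$ and draws a feedback $Y_t\sim\mathrm{Bernoulli}(p_td_t/p_{\max})$. Given the past, $Y_t$ is Bernoulli with mean $g(x)$. The samples taken in layers and tournaments are called \emph{queries}.

\textbf{Designs and cells.}
A \emph{design} is a finite list, containing $\cD_0$, of nodes $x_i$ with precisions $s_i>0$. It determines
\[
\cK=\{Q\in\cC_n:|Q(x_i)|\le s_i\text{ for all }i\},\qquad
a(x)=\max_{Q\in\cK}Q(x),\qquad b(x)=\max_{Q\in\cK}Q'(x).
\]
Thus $a(x)$ and $b(x)$ measure how well the design determines the value and the slope of a polynomial at $x$. Given a floor $\delta>0$, let $\sigma=\delta+a$. Cut $[0,\pi]$ from left to right into closed intervals $I$ with $\int_Ib/\sigma=\eta$, except that the last may have a smaller integral. These are the \emph{cells}. We set $\sigma_I=\max_I\sigma$.

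\begin{proposition}\label{prop:design}
The functions $a$ and $b$ are continuous, with $0\le a\le2$ and $0\le b\le2n$. There are bounded Borel functions $\lambda_i,\mu_i$ such that, for all $x$ and all $Q\in\cC_n$,
\begin{align*}
Q(x)&=\sum_i\lambda_i(x)Q(x_i),&\sum_i|\lambda_i(x)|s_i&=a(x),\\
Q'(x)&=\sum_i\mu_i(x)Q(x_i),&\sum_i|\mu_i(x)|s_i&=b(x).
\end{align*}
Every cell satisfies $\int_Ib\le\eta\sigma_I$ and $\min_I\sigma\ge(1-\eta)\sigma_I$.
\end{proposition}

In particular, every precision used in a stage lies in $[\eta\eps,1]$. On a cell $I$ with left endpoint $y_I$, we estimate $g$ by
\begin{equation}\label{eq:est}
\hat g_I(x)=\sum_i\Big(\lambda_i(y_I)+\int_{y_I}^x\mu_i(u)\,du\Big)\bar Y_i .
\end{equation}
A cell that is not retained is not eliminated. The next layer again partitions all of $[0,\pi]$ and uses new data.

\textbf{Tournament.}
Pad the list of entrants to a power of two, repeating each entrant at most once. In round $j=1,2,\dots$ the remaining entrants are paired in order, and each is queried $j^4\eps^{-2}$ times. The one with the larger total feedback in that round advances. Ties are broken by a fair coin.

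\textbf{Pacing.}
Let $Y_{(1)},Y_{(2)},\dots$ be the feedbacks of the queries in the current stage, and let
\[
S_q=\sum_{u=1}^q\big(v-\eps-Y_{(u)}\big),\qquad S_0=0 .
\]
After the $q$-th query, the seller inserts \emph{rest periods} until the stage contains at least $S_q/\eps$ of them. In a rest period the seller posts the incumbent $z$ and ignores the feedback. This slows down exploration when the degree has become too low to describe the demand.

Each stage has bounded length. The algorithm does not use $T$, so in the analysis we let it run forever and count the first $T$ periods.

\subsection{Regret analysis}

Fix an integer $k^*\in[0,K]$, and put $\eps_*=2^{-k^*}$ and $m=B\eps_*$. In Lemmas~\ref{lem:est}--\ref{lem:late} we suppose that
\begin{equation}\label{eq:approx}
\sup|g-P|\le\eta\eps_*\quad\text{for some }P\in\cC_m .
\end{equation}
Stages $k\le k^*$ are \emph{early} and the others are \emph{late}. In an early stage $n\ge m$ and $\eps\ge\eps_*$. Let $x^*$ maximize $P$, let $P^*=P(x^*)$, and define the positive cosine polynomial
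\[
W=\eps_*+P^*-P .
\]
Since $|\Delta+\eps_*-W|\le2\eta\eps_*$, we have
\begin{equation}\label{eq:W}
\max\{\Delta,\eps_*\}\le W\le\Delta+2\eps_*\le3 .
\end{equation}
We call $W(x)$ the \emph{cost} of a period in which $x$ is posted.

Within a stage, $\cF_\ell$ is the history at the start of layer $\ell$. Thus $\cF_0$ determines $z$ and $v$, and $\cF_\ell$ determines $\cD_\ell$ and its cells. The objects attached to $\cD_\ell$ are $\cK_\ell$, $a_\ell$, $b_\ell$ and $\sigma_\ell=\delta_\ell+a_\ell$.

The first two lemmas say that $\sigma_I$ controls the error on a whole cell, and that $\sigma_\ell(y)$ shrinks until it reaches the suboptimality of $y$.

\begin{lemma}\label{lem:est}
In layer $\ell$ of an early stage, $\xi_I=\max_I|\hat g_I-P|$ satisfies $\|\xi_I\|_{6\mid\cF_\ell}\le4\sigma_I$ for every cell $I$.
\end{lemma}

\begin{lemma}\label{lem:contract}
In an early stage, $\|\sigma_\ell(y)\|_{6\mid\cF_0}\le3\delta_\ell+(v-P(y))_+$ for all $y\in[0,\pi]$ and $\ell\le k$.
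\end{lemma}

The tournament loses only $O(\eps)$, whatever the number of entrants. As a result the incumbent improves geometrically.

\begin{lemma}\label{lem:tour}
In any stage $k$, let $u_1,\dots,u_M$ be the entrants and $G_k=\max_ig(u_i)-g(z_{k+1})$. Conditionally on the history at the start of the tournament, $\|G_k\|_6\le7\eps$, and the expected cost of the tournament's queries is at most $C\eps^{-2}\sum_iW(u_i)$.
\end{lemma}

\begin{lemma}\label{lem:incumbent}
For $k\le k^*+1$ we have $\|\Delta(z_k)\|_6\le256\cdot2^{-k}$. In every early stage, the $\cF_0$-measurable variable
$\kappa=1+(W(z)+|v-P^*|)/\eps$
satisfies $\|\kappa\|_6\le C$.
\end{lemma}

The next lemma is the central step. Define the weight of a design, and a measure of the set where $W$ is comparable to $\delta_\ell$, by
\[
w(\cD)=\sum_{(x_i,s_i)\in\cD}\frac{W(x_i)}{s_i^2},\qquad
J_\ell=\int_0^\pi\frac{\delta_\ell W(x)}{(\delta_\ell+W(x))^2}\,dx .
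\]
The integrand is at most $\min\{\delta_\ell/W,\,W/\delta_\ell\}$. Summing two geometric series gives
\begin{equation}\label{eq:J}
\sum_{\ell\ge0}J_\ell\le4\pi .
\end{equation}

\begin{lemma}\label{lem:layer}
In layer $\ell$ of an early stage,
\[
\E\big[w(\cD_{\ell+1})-w(\cD_\ell)\mid\cF_0\big]\le C\kappa^4\,\frac{nJ_\ell+m}{\delta_\ell}.
\]
\end{lemma}

With $n$ in place of $nJ_\ell+m$, every early stage would cost order $B$, and the total would be of order $B\log B$. By \eqref{eq:J}, all early stages together cost only $O(B)$. Pacing takes care of the rest.

\begin{lemma}\label{lem:early}
The expected total cost of all periods in early stages is at most $CB$.
\end{lemma}

\begin{lemma}\label{lem:late}
The expected sum of $\Delta$ over the periods $t\le T$ that follow stage $k^*$ is at most $K+CT\eps_*$.
\end{lemma}

Choosing $k^*$ according to $f$ gives the main result.

\begin{theorem}\label{thm:oracle}
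There is a universal constant $C$ such that, for every $B\ge1$, every demand function $f$ and every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg(T)]\le C\,p_{\max}\Big(B+T\inf_{n\ge1}\Big\{\frac nB+\cE_n(f)\Big\}\Big).
\]
\end{theorem}

Jackson's theorem converts this into a bound for H\"older demand.

\begin{theorem}\label{thm:holder}
Algorithm~\ref{alg} with input $B\ge1$ satisfies, for all $\beta,L>0$ and $f\in\cH(\beta,L)$,
\begin{equation}\label{eq:holderB}
\E[\Reg(T)]\le C\,p_{\max}\Big(B+\frac{(\beta+1)T}{B}+T\,(LD^\beta)^{\frac1{\beta+1}}B^{-\frac\beta{\beta+1}}\Big).
\end{equation}
If $\beta$ is known and $L$ is not, the input $B=\sqrt{(\beta+1)T}+D^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}$ gives
\begin{equation}\label{eq:main}
\E[\Reg(T)]\le C\,p_{\max}\Big(\sqrt{(\beta+1)T}+\big(1+L^{\frac1{\beta+1}}\big)D^{\frac\beta{2\beta+1}}\,T^{\frac{\beta+1}{2\beta+1}}\Big).
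\end{equation}
\end{theorem}

\textbf{Lower bound.}
For the lower bounds we take the price range $[1,2]$ and Bernoulli demand. Let $R_{\mathcal A}(\beta,L)$ be the supremum of $\E[\Reg(T)]$ over $\cH(\beta,L)$ under a policy $\mathcal A$, and let
\[
\Psi_B(\beta,L)=\min\Big\{T,\ B+TL^{\frac1{\beta+1}}B^{-\frac\beta{\beta+1}}\Big\}.
\]

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold for every $T$ and every policy $\mathcal A$.
\begin{enumerate}
\item[(i)] There is $B\ge1$ such that $R_{\mathcal A}(\beta,L)\ge c\,\Psi_B(\beta,L)$ for all $\beta>0$ and all $L\ge\lceil\beta\rceil!$.
\item[(ii)] For every integer $n\ge64$, some polynomial demand function of degree at most $n$ gives $\E[\Reg(T)]\ge c\min\{T,\sqrt{nT}\}$. Hence $R_{\mathcal A}(\beta,L)\ge c\min\{T,\sqrt{\beta T}\}$ for all $\beta>64$ and all $L>0$.
\end{enumerate}
\end{theorem}

The argument follows the scheme of \cite{LC,Had}. We perturb by Fej\'er kernels instead of compactly supported bumps, which keeps $c$ independent of $\beta$. The condition on $L$ ensures that the class contains the curve $1/(2p)$, whose revenue is flat, with room to perturb it.

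\textbf{Very smooth demand.}
For polynomial demand of degree less than $n$, Theorem~\ref{thm:oracle} with $B=\sqrt{nT}$ gives regret $O(p_{\max}\sqrt{nT})$. For $\beta=\ln T$, with $L$ and the price range fixed, \eqref{eq:main} is $O(\sqrt{T\ln T})$, against $\sqrt T\log^{3/2}T$ in \cite{GZ}. Both orders are optimal by Theorem~\ref{thm:lower}(ii).

\textbf{Comparison to existing works.}
The bounds \eqref{eq:GZ} and \eqref{eq:main} use the same prior knowledge. Once $D^{2\beta}T\ge1$, each term of \eqref{eq:main} is smaller than \eqref{eq:GZ} by at least the order $\log^{3/2}T$, and the gain grows with $L$. To our knowledge, no bound free of logarithms was available for $\beta>2$ even with both parameters known. Compared with \eqref{eq:Had}, the bound \eqref{eq:holderB} has no logarithm and covers H\"older classes of every order. It does require smoothness on the whole price range, while \eqref{eq:Had} needs a condition only relative to a maximizer.

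\subsection{Adaptivity to both parameters}

The next corollary shows that, when $\beta$ and $L$ are both unknown, the choice of $B$ is the only decision that affects worst-case regret.

\begin{corollary}\label{cor:frontier}
Consider the price range $[1,2]$ with Bernoulli demand.
\begin{enumerate}
\item[(i)] For every $T$ and every policy $\mathcal A$ there is an input $B$ for which Algorithm~\ref{alg} has expected regret at most $C\,R_{\mathcal A}(\beta,L)$ on $\cH(\beta,L)$, simultaneously for all $\beta>0$ and $L\ge\lceil\beta\rceil!$.
\item[(ii)] For $L\ge\lceil\beta\rceil!$, the minimax regret $\inf_{\mathcal A}R_{\mathcal A}(\beta,L)$ is within universal constant factors of
\[
\min\big\{T,\ L^{\frac1{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\big\}.
\]
For every fixed $\beta,L>0$ it is $\Theta(T^{\frac{\beta+1}{2\beta+1}})$.
\item[(iii)] If $R_{\mathcal A}(\beta,\lceil\beta\rceil!)\le\Gamma\,T^{\frac{\beta+1}{2\beta+1}}$ for some $\Gamma\ge1$, then for all $L\ge\lceil\beta\rceil!$,
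\[
R_{\mathcal A}(\beta,L)\ge\frac c\Gamma\min\big\{T,\ L^{\frac1{\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\big\}.
\]
So the exponent of $L$ in \eqref{eq:main} cannot be lowered.
\end{enumerate}
\end{corollary}

\section{Discussion}

\textbf{Model misspecification.}
Suppose that $f$ is only within uniform distance $\zeta$ of some member of $\cH(\beta,L)$. This raises each $\cE_n$ by at most $\zeta$. Hence \eqref{eq:holderB} and \eqref{eq:main} hold with the extra term $Cp_{\max}\zeta T$, and the policy does not need $\zeta$. The corresponding term in \cite{GZ} has an additional factor $\sqrt{\beta\log T}$.

\textbf{Unknown time horizon.}
Fix $\gamma\in[1/2,1)$ and restart Algorithm~\ref{alg} on epochs of length $2^j$, $j\ge0$, with input $2^{j\gamma}$. The three terms of Theorem~\ref{thm:oracle} then form geometric series in $j$. So the theorem holds for all $T$ at once with $B=T^\gamma$ and constant $C/(1-\gamma)$.

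\textbf{Other reward functions.}
The proof uses the pricing structure only to define $g$. It therefore applies to any stochastic bandit on an interval with rewards in $[0,1]$, with $\cE_n$ computed for the mean reward.

\section{Conclusion}

A single policy attains the optimal regret for H\"older demand of every order, and the optimal trade-off across smoothness classes, with no logarithmic loss.

Some questions remain. Our guarantees are in expectation. The universal constants are large, and we have not studied the running time of a discretized implementation. For $L<\lceil\beta\rceil!$ we determine the order in $T$ but not the joint dependence on $\beta$ and $L$. Finally, the proof is one-dimensional and does not cover the contextual model of \cite{GZ}.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of the upper bounds}

If $\bar Y$ is the mean of $N$ independent Bernoulli variables, integrating Hoeffding's tail bound gives $\E|\bar Y-\E\bar Y|^6\le\frac32N^{-3}$. We use this in the form
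\begin{equation}\label{eq:mom}
\|\bar Y-\E\bar Y\|_6\le2/\sqrt N .
\end{equation}
Rest periods do not affect the joint law of the queries and their feedbacks.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:design}}]
Let $Q\in\cK$. Every point of $[0,\pi]$ is within $\pi/(8n)$ of a node of $\cD_0$. Bernstein's inequality $\max|Q'|\le n\max|Q|$ gives $\max|Q|\le1+\frac\pi8\max|Q|$. Hence $\max|Q|\le2$ and $\max|Q'|\le2n$. So $\cK$ is a bounded symmetric polytope. The functions $a$ and $b$ are maxima over its finitely many vertices, and are therefore continuous.

The dual of the linear program defining $a(x)$ is
\[
\min\Big\{\sum_i|\lambda_i|s_i:\ Q(x)=\sum_i\lambda_iQ(x_i)\text{ for all }Q\in\cC_n\Big\}.
\]
It has a basic optimal solution, supported on a set of $n+1$ distinct nodes. For each such set the weights are unique and continuous in $x$. Taking the first optimal set in a fixed order gives bounded Borel functions $\lambda_i$. The same argument gives $\mu_i$.

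On a cell, $\int_Ib\le\sigma_I\int_Ib/\sigma\le\eta\sigma_I$. Each $Q\in\cK$ has $|Q'|\le b$, so it oscillates by at most $\eta\sigma_I$ on $I$. The same is then true of $a$ and of $\sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:est}}]
Since $P\in\cC_n$, replacing each $\bar Y_i$ by $P(x_i)$ in \eqref{eq:est} returns $P(x)$. Therefore
\[
\xi_I\le\sum_ic_i\,|\bar Y_i-P(x_i)|,\qquad c_i=|\lambda_i(y_I)|+\int_I|\mu_i| .
\]
The $c_i$ are $\cF_\ell$-measurable, and $\sum_ic_is_i=a_\ell(y_I)+\int_Ib_\ell\le(1+\eta)\sigma_I$. By \eqref{eq:mom} and \eqref{eq:approx}, $\|\bar Y_i-P(x_i)\|_{6\mid\cF_\ell}\le2s_i+\eta\eps_*\le3s_i$. Minkowski's inequality gives $\|\xi_I\|_{6\mid\cF_\ell}\le3(1+\eta)\sigma_I\le4\sigma_I$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:contract}}]
The case $\ell=0$ holds because $\sigma_0\le3$. Let $I$ be the leftmost cell of layer $\ell$ containing $y$. If $I$ is retained, every $Q\in\cK_{\ell+1}\subseteq\cK_\ell$ satisfies $|Q(y)|\le|Q(x_I)|+\int_Ib_\ell\le2\eta\sigma_I$. If $I$ is not retained, then
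\begin{equation}\label{eq:notret}
a_{\ell+1}(y)\le\sigma_I<\eta\big(v-\hat g_I(x_I)\big)\le\eta\big(v-\hat g_I(y)\big)\le\eta\big(v-P(y)+\xi_I\big).
\end{equation}
In both cases
\[
\sigma_{\ell+1}(y)\le\delta_{\ell+1}+2\eta\sigma_I+\eta\xi_I+\eta(v-P(y))_+ .
\]
Now use Lemma~\ref{lem:est}, the bound $\sigma_I\le\sigma_\ell(y)/(1-\eta)$, and $6\eta/(1-\eta)\le1/4$. This gives
\[
\|\sigma_{\ell+1}(y)\|_{6\mid\cF_0}\le\delta_{\ell+1}+\tfrac14\|\sigma_\ell(y)\|_{6\mid\cF_0}+\eta(v-P(y))_+ .
\]
The claim follows by induction, since $\delta_{\ell+1}+\frac34\delta_\ell\le3\delta_{\ell+1}$ and $\frac14+\eta\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tour}}]
Let $e_0$ be an entrant with the largest value of $g$. Let $e_j$ be the winner of the round-$j$ match in which $e_{j-1}$ plays. The last $e_j$ is $z_{k+1}$. The loss $(g(e_{j-1})-g(e_j))_+$ is at most the sum of the absolute errors of the two sample means in that match. By \eqref{eq:mom} its norm is at most $4\eps/j^2$. Summing over $j$ gives $\|G_k\|_6\le7\eps$.

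A binomial variable is stochastically increasing in its success probability. So in each match the entrant with the larger $g$ advances with probability at least $1/2$. The expected sum of $\Delta+\eps_*$ over the remaining entrants is therefore at least halved in each round. Padding at most doubles the initial sum, and $W\le2(\Delta+\eps_*)\le4W$ by \eqref{eq:W}. The expected cost is thus at most $8\eps^{-2}\sum_{j\ge1}j^42^{1-j}\sum_iW(u_i)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:incumbent}}]
Fix an early stage $k$. We first take all norms conditionally on the history at the start of this stage, before $v$ is sampled. Since $g(z)\le P^*+\eta\eps$, \eqref{eq:mom} gives $\|(v-P^*)_+\|_6\le3\eps$.

Let $I$ be the leftmost cell of layer $k$ containing $x^*$. As $\delta_k=\eps$, Lemmas~\ref{lem:contract} and~\ref{lem:est} give
\[
\|\sigma_I\|_6\le\frac{6\eps}{1-\eta}\le7\eps,\qquad\|\xi_I\|_6\le28\eps,\qquad\|\xi_I/\sigma_I\|_6\le4 .
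\]
Because $x_I$ maximizes $\hat g_I$, we have $P(x_I)\ge P^*-2\xi_I$. Hence $\Delta(x_I)\le W(x_I)\le\eps+2\xi_I$.

Let $F$ be the event that $\eta\sigma_I>\eps$ or that $I$ is not retained. Outside $F$, the point $x_I$ enters the tournament. From \eqref{eq:notret} with $y=x^*$, and from $\sigma_I\ge\eps$,
\[
\mathbf 1_F\le\eta\Big(\frac{\sigma_I}\eps+\frac{(v-P^*)_+}\eps+\frac{\xi_I}{\sigma_I}\Big),\qquad\text{so}\qquad\|\mathbf 1_F\|_6\le14\eta\le\tfrac14 .
\]
The incumbent always enters the tournament, so
\[
\Delta(z_{k+1})\le\mathbf 1_F\,\Delta(z_k)+\eps+2\xi_I+G_k .
\]
The conditional norm of the right side is at most $\frac14\Delta(z_k)+64\eps$. Removing the conditioning,
\[
\|\Delta(z_{k+1})\|_6\le\tfrac14\|\Delta(z_k)\|_6+64\cdot2^{-k}.
\]
The first claim follows by induction from $\Delta(z_0)\le1$. The second follows from the first, together with \eqref{eq:mom}, $W(z)\le\Delta(z)+2\eps$ and $|v-P^*|\le|v-g(z)|+\Delta(z)+\eps$.
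\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:layer}}]
Write $\delta=\delta_\ell$ and $V=\delta+W$. The function $V$ is a polynomial of degree at most $m$ in $\cos x$, so $[0,\pi]$ splits into at most $m$ intervals on which $V$ is monotone. Since $0<1/V\le1/\delta$,
\begin{equation}\label{eq:TV}
\int_0^\pi\frac{|W'|}{V^2}\le\frac m\delta .
\end{equation}

\emph{Step 1: the weight added by one cell.} If $I$ is retained, then $P(x_I)\ge v-\sigma_I/\eta-\xi_I$. Hence $W(x_I)\le\kappa\eps+\sigma_I/\eta+\xi_I$. As $\eps\le\sigma_I$, it follows that
\[
\sigma_I+W(x_I)\le Z_I\sigma_I,\qquad Z_I=1+\kappa+\frac1\eta+\frac{\xi_I}{\sigma_I}.
\]
Put $\psi_I(x)=\sigma_IW(x)/(\sigma_I+W(x))^3$. A retained cell adds the weight
\[
\frac{W(x_I)}{\eta^2\sigma_I^2}\le\eta^{-2}Z_I^3\max_I\psi_I .
\]
The cells and the functions $\psi_I$ are $\cF_\ell$-measurable, and $\E[Z_I^3\mid\cF_\ell]\le C\kappa^3$ by Lemma~\ref{lem:est}. Therefore
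\begin{equation}\label{eq:step1}
\E\big[w(\cD_{\ell+1})-w(\cD_\ell)\mid\cF_\ell\big]\le C\kappa^3\sum_I\max_I\psi_I .
\end{equation}

\emph{Step 2: from the sum to an integral.} Since $\sigma_I\ge\delta$,
\[
|\psi_I'|=\frac{\sigma_I|\sigma_I-2W|}{(\sigma_I+W)^4}\,|W'|\le\frac{|W'|}{V^2}.
\]
Thus $\max_I\psi_I\le\min_I\psi_I+\int_I|W'|/V^2$. Every cell but the last has $\int_Ib_\ell/\sigma_\ell=\eta$, and $\sigma_I\le2\sigma_\ell$ on $I$. For such a cell,
\[
\min_I\psi_I\le\frac1\eta\int_I\psi_I\frac{b_\ell}{\sigma_\ell}\le\frac2\eta\int_I\frac{b_\ell W}{V^3}.
\]
On the last cell we use $\psi_I\le1/\delta$. With \eqref{eq:TV}, this gives
\begin{equation}\label{eq:step2}
\sum_I\max_I\psi_I\le\frac2\eta\int_0^\pi\frac{b_\ell W}{V^3}+\frac{m+1}\delta .
\end{equation}

\emph{Step 3: the mean of $b_\ell$.} Apply Lemma~\ref{lem:bernstein} to $V$, and let $\Omega=2(n+\omega)V+|W'|$. Fix $x$. The functional $Q/V\mapsto Q'(x)$, defined for $Q\in\cC_n$, has norm at most $\Omega(x)$ with respect to the uniform norm. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,\pi]$, of total variation at most $\Omega(x)$, such that $Q'(x)=\int(Q/V)\,d\nu$ for all $Q\in\cC_n$. This measure is not random. Maximizing over $Q\in\cK_\ell$ gives
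\[
b_\ell(x)\le\int\frac{a_\ell}V\,d|\nu| .
\]
By Lemma~\ref{lem:contract} and $\eps\le\delta$, for every $y$,
\[
\E[a_\ell(y)\mid\cF_0]\le3\delta+W(y)+(\kappa-1)\eps\le3\kappa V(y).
\]
Hence $\E[b_\ell(x)\mid\cF_0]\le3\kappa\,\Omega(x)$. Using $\int_0^\pi\omega\le2\pi m$ and \eqref{eq:TV},
\[
\E\Big[\int_0^\pi\frac{b_\ell W}{V^3}\,\Big|\,\cF_0\Big]
\le3\kappa\int_0^\pi\Big(\frac{2nW}{V^2}+\frac{2\omega}\delta+\frac{|W'|}{V^2}\Big)
\le3\kappa\,\frac{2nJ_\ell+(4\pi+1)m}{\delta}.
\]
Combining this with \eqref{eq:step1} and \eqref{eq:step2} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:early}}]
Fix an early stage $k$ and consider its three kinds of periods.

\emph{Queries.} Let $A$ be their total cost. Layer $\ell$ costs at most $2w(\cD_\ell)$, because $s_i\le1$. Every node in the tournament has $\eps^{-2}\le s_i^{-2}$, and $W(z)\le\kappa\eps$. By Lemma~\ref{lem:tour}, the tournament has conditional expected cost at most $C(w(\cD_{k+1})+\kappa/\eps)$. We have $w(\cD_0)\le15n$, and the nodes added in layer $\ell$ belong to $k-\ell+1$ of the designs $\cD_0,\dots,\cD_{k+1}$. Lemma~\ref{lem:layer} therefore gives $\E[A\mid\cF_0]\le C\kappa^4r_k$, where
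\[
r_k=(k+1)B2^{-k}+2^k+\sum_{\ell=0}^k(k-\ell+1)\,2^{\ell-k}\big(BJ_\ell+m2^k\big).
\]
Using $\sum_{j\ge0}(j+1)2^{-j}=4$, \eqref{eq:J} and $m2^{k^*}=B$, we get
\begin{equation}\label{eq:rk}
\sum_{k\le k^*}r_k\le4B+2B+16\pi B+8B .
\end{equation}

\emph{Rest periods.} There are at most $1+\eps^{-1}\max_{q\ge0}S_q$ of them, and each costs at most $\kappa\eps$. Let $X_{(u)}$ be the $u$-th queried point, and put
\[
U=\big(v-g(z)-\tfrac\eps2\big)_+,\qquad M=\max_{q\ge0}\sum_{u\le q}\big(g(X_{(u)})-Y_{(u)}-\tfrac\eps2\big).
\]
Each term of $S_q$ satisfies
\[
v-\eps-Y_{(u)}\le U+\Delta(X_{(u)})+\big(g(X_{(u)})-Y_{(u)}-\tfrac\eps2\big).
\]
By \eqref{eq:W} there are at most $A/\eps_*$ queries, and $\sum_u\Delta(X_{(u)})\le A$. Hence
\[
\max_qS_q\le(1+U/\eps_*)A+M .
\]
By Hoeffding's lemma, $\exp\big(4\eps\sum_{u\le q}(g(X_{(u)})-Y_{(u)}-\eps/2)\big)$ is a supermartingale. The maximal inequality gives $\mathbb P(M>t\mid\cF_0)\le e^{-4\eps t}$, so $\E[M\mid\cF_0]\le1/(4\eps)\le r_k$. Given $\cF_0$, queries and rest periods together therefore have expected cost at most
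\[
C\kappa^5(1+U/\eps_*)\,r_k .
\]
The benchmark uses at least $\sqrt n\,\eps^{-2}$ samples, so Hoeffding's inequality gives $\mathbb P(U>t)\le e^{-\sqrt n/2}e^{-2t^2/\eps^2}$. Thus
\[
\|U\|_6\le\eps\,e^{-\sqrt n/12}\le C\eps/n=C/B\le C\eps_* .
\]
By H\"older's inequality and Lemma~\ref{lem:incumbent}, $\E[\kappa^5(1+U/\eps_*)]\le\|\kappa\|_6^5\,\|1+U/\eps_*\|_6\le C$. By \eqref{eq:rk}, the queries and rest periods of all early stages have expected cost at most $CB$.

\emph{Benchmark periods.} These cost at most $2\sqrt n\,\eps^{-2}\cdot\kappa\eps=2\kappa B/\sqrt n$. The degrees $n$ are distinct powers of two, so the expected total is at most $CB$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:late}}]
Let $v_k$ be the benchmark of stage $k$, and put
\[
H=\Delta(z_{k^*+1})+\sum_{k=k^*+1}^K\big(G_k+|v_k-g(z_k)|+2^{-k}\big).
\]
By Lemmas~\ref{lem:tour} and~\ref{lem:incumbent} and by \eqref{eq:mom}, $\E H\le C\eps_*$. The incumbent enters every tournament, so $\Delta(z_{k+1})\le\Delta(z_k)+G_k$. Hence $\Delta(z_{K+1})\le H$, and every late stage satisfies
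\begin{equation}\label{eq:H}
\Delta(z)+|v-g(z)|+\eps\le H .
\end{equation}

Define the loss of period $t$ to be $g^*-Y_t$ if it is a query, and $\Delta$ of the posted point otherwise. The stage and the type of a period are determined before its feedback is drawn. So the expected total loss of the periods under consideration equals their expected sum of $\Delta$.

Suppose that by time $T$ a late stage has had $q$ queries and $r$ rest periods. If $q\ge1$, the pacing rule was satisfied before the $q$-th query, so $S_q\le S_{q-1}+1\le\eps r+1$. The bound $S_q\le\eps r+1$ is trivial if $q=0$. By \eqref{eq:H}, the loss of these periods is
\[
S_q+q(g^*-v+\eps)+r\Delta(z)\le1+(q+r)H .
\]
Each benchmark period, and each period after stage $K$, has loss at most $H$. There are at most $K$ late stages, so the total loss is at most $K+TH$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oracle}}]
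Rounding $B$ up to a power of two changes the bound by at most a factor of $2$. Fix $n\ge1$ and let $\rho=\max\{n/B,\ \cE_n(f)/\eta\}$. It suffices to show that $\E[\Reg(T)]\le Cp_{\max}(B+T\rho)$. This is trivial if $\rho>1$.

Otherwise let $k^*$ be the largest integer with $\eps_*=2^{-k^*}\ge\rho$. Then $0\le k^*\le K$, $\eps_*<2\rho$, $m=B\eps_*\ge n$ and $\cE_n(f)\le\eta\eps_*$. So \eqref{eq:approx} holds. Since $\Delta\le W$ and $K\le B$, Lemmas~\ref{lem:early} and~\ref{lem:late} give $\E[\Reg(T)]\le Cp_{\max}(B+T\eps_*)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:holder}}]
Let $u=(LD^\beta B)^{1/(\beta+1)}$ and $j=\lceil6u\rceil+2\varpi$. Lemma~\ref{lem:jackson} gives $\cE_{j+1}(f)\le6LD^\beta u^{-\beta}=6u/B$. Also $j+1\le6u+2(\beta+1)$. Theorem~\ref{thm:oracle} with $n=j+1$ now gives \eqref{eq:holderB}.

For \eqref{eq:main}, let $B_0=D^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}$, so that $TD^{\beta/(\beta+1)}B_0^{-\beta/(\beta+1)}=B_0$. In \eqref{eq:holderB}, use $B\ge\sqrt{(\beta+1)T}$ in the second term and $B\ge B_0$ in the third.
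\end{proof}

\subsection{Proofs of the lower bounds}

Let $N\ge16$ be an integer, $M=4N+1$, and $\theta_j=2\pi j/M$. The Fej\'er kernel
\[
F(\theta)=\frac{\sin^2(M\theta/2)}{M^2\sin^2(\theta/2)}=\frac1M\sum_{|r|<M}\Big(1-\frac{|r|}M\Big)e^{ir\theta}
\]
satisfies $F\ge0$, $F(0)=1$ and $\sum_{j=0}^{M-1}F(\theta-\theta_j)=1$. From now on $j$ ranges over $N+1,\dots,2N$, so that $\theta_j\in(\pi/2,\pi)$. Put $\varphi_j(\theta)=F(\theta-\theta_j)+F(\theta+\theta_j)$. Then $\varphi_j\in\cC_{4N}$, $\sum_j\varphi_j\le1$ and $\varphi_j(\theta_j)=1$. Moreover,
\begin{equation}\label{eq:fejer}
\sum_j\varphi_j(\theta)^2\le\max_j\varphi_j(\theta)\le\tfrac72\theta^2\qquad(0\le\theta\le\pi).
\end{equation}
The last inequality is trivial for $\theta\ge\pi/4$. For $\theta\le\pi/4$ it follows from
\[
\sin^2\frac{M(\theta\pm\theta_j)}2=\sin^2\frac{M\theta}2\le\frac{M^2\theta^2}4,\qquad
\sin^2\frac{\theta\pm\theta_j}2\ge\sin^2\frac\pi8>\frac17 .
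\]

\begin{lemma}\label{lem:test}
Let $\vartheta:[1,2]\to[0,\pi]$ be a continuous bijection with $\vartheta(p)^2\le\pi^2(2-p)$. Let $h:[1,2]\to[\frac15,\frac12]$ be continuous with $ph(p)\le\frac12$, with equality at $p=2$ and at each $\vartheta^{-1}(\theta_j)$. For $0<\tau\le\frac1{10}$ put
\[
f_0=h+\tau,\qquad f_j=f_0+2\tau\,\varphi_j\circ\vartheta .
\]
If a policy has expected regret at most $B$ on $f_0$, and $B\tau\le2^{-17}N$, then it has expected regret at least $\tau T/2$ on some $f_j$.
\end{lemma}

\begin{proof}
Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the first $T$ periods. Under $f_0$, the price $p$ loses at least $\tau(2-p)$ relative to the price $2$. So $\E_0\sum_t(2-p_t)\le B/\tau$.

All the demand functions take values in $[\frac15,\frac45]$. The divergence between Bernoulli laws with means $s$ and $s'$ is at most $(s-s')^2/(s'(1-s'))$. By the chain rule, \eqref{eq:fejer} and $\frac72\pi^2\le35$,
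\[
\frac1N\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{25\tau^2}N\,\E_0\sum_t\sum_j\varphi_j(\vartheta(p_t))^2\le\frac{875\,B\tau}N\le\frac1{128}.
\]
Let $\Phi_j=T^{-1}\sum_t\varphi_j(\vartheta(p_t))$. These variables are nonnegative and their sum is at most $1$. By the inequalities of Pinsker and Jensen,
\[
\frac1N\sum_j\E_j\Phi_j\le\frac1N+\frac1{16}\le\frac18 .
\]
Under $f_j$, the revenue at $\vartheta^{-1}(\theta_j)$ is at least $\frac12+3\tau$. The revenue at any $p$ is at most $\frac12+2\tau+4\tau\varphi_j(\vartheta(p))$. So the expected regret is at least $\tau T(1-4\E_j\Phi_j)$, which is at least $\tau T/2$ for some $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(i) Take $h(p)=1/(2p)$ and $\vartheta(p)=\pi(2-p)$. Let $B'$ be the supremum of the expected regret of $\mathcal A$ on the curves $h+\tau$ with $0<\tau\le\frac1{10}$. Let $B=\max\{1,B'\}$. This number does not depend on $\beta$ or $L$.

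Fix $\beta>0$, put $r=\lceil\beta\rceil$, and let $L\ge r!$. Since $|h^{(r)}|\le r!/2$ on $[1,2]$, each $h+\tau$ belongs to $\cH(\beta,L/2)$. Hence
\begin{equation}\label{eq:low1}
R_{\mathcal A}(\beta,L)\ge B'.
\end{equation}
Now put
\[
u=(LB)^{\frac1{\beta+1}},\qquad N=\max\{16,\lfloor u/13\rfloor\}\ge\frac u{26},\qquad
\tau=\min\Big\{\frac1{10},\ 2^{-17}e^{-64\pi}\frac NB\Big\}.
\]
By Bernstein's inequality, the $i$-th derivative of $\varphi_j\circ\vartheta$ is bounded by $(4\pi N)^i$. So its $\varpi$-th derivative changes between $p$ and $p'$ by at most
\[
(4\pi N)^\varpi\min\{2,\ 4\pi N|p-p'|\}\le2(4\pi N)^\beta|p-p'|^{\beta-\varpi}.
\]
Thus $f_j\in\cH(\beta,L)$ provided that $8\tau\le L(4\pi N)^{-\beta}$. If $N>16$, then $4\pi N\le u$, so $L(4\pi N)^{-\beta}\ge u/B\ge N/B\ge8\tau$. If $N=16$, then $L(4\pi N)^{-\beta}\ge r!/(64\pi)^r\ge e^{-64\pi}\ge8\tau$. Lemma~\ref{lem:test} now gives
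\begin{equation}\label{eq:low2}
R_{\mathcal A}(\beta,L)\ge\frac{\tau T}2\ge cT\min\big\{1,\ L^{\frac1{\beta+1}}B^{-\frac\beta{\beta+1}}\big\}.
\end{equation}
If $B=1$, the right side equals $cT$. Otherwise $B=B'$, and we combine \eqref{eq:low1} with \eqref{eq:low2}.

(ii) Take $N=\lfloor n/4\rfloor$ and $\vartheta(p)=\arccos(2p-3)$. Then $2-p=\sin^2(\vartheta/2)\ge\vartheta^2/\pi^2$, and each $\varphi_j\circ\vartheta$ is a polynomial of degree at most $4N$. With $\mathsf T_M$ the Chebyshev polynomial of degree $M$, let
\[
h(p)=\frac1{2p}\Big(1-\frac{1-\mathsf T_M(2p-3)}{1+\mathsf T_M(3)}\Big).
\]
As $M$ is odd, the bracket vanishes at $p=0$. So $h$ is a polynomial of degree $4N$. On $[1,2]$ the bracket lies in $[0.98,1]$, because $\mathsf T_M(3)\ge99$. It equals $1$ when $\vartheta(p)$ is $0$ or some $\theta_j$. Thus $h$ satisfies the hypotheses of Lemma~\ref{lem:test}.

Let $B=\sqrt{NT}$ and $\tau=\min\{\frac1{10},2^{-17}\sqrt{N/T}\}$. By Lemma~\ref{lem:test}, either the expected regret on $f_0$ exceeds $B$, or that on some $f_j$ is at least $\tau T/2$. This proves the first claim. The second follows because $\cH(\beta,L)$ contains every polynomial demand function of degree at most $\varpi$.
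\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:frontier}}]
(i) Let $r=\lceil\beta\rceil$ and $L\ge r!$. We have $r!\ge(r+1)!/2^{r+1}\ge((r+1)/(2e))^{r+1}$. Hence $\beta+1\le2eL^{1/(\beta+1)}$, and the third term of \eqref{eq:holderB} dominates the second up to a universal factor. The regret never exceeds $2T$. So Algorithm~\ref{alg} has expected regret at most $C\Psi_B(\beta,L)$ on $\cH(\beta,L)$. Now apply Theorem~\ref{thm:lower}(i).

(ii) The two terms of the sum in $\Psi_B$ are equal at $B=L^{1/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\ge1$. One increases in $B$ and the other decreases. Together with the bounds used in (i), this proves the first claim.

For $L<r!$, the upper bound in the second claim holds by inclusion of classes. For the lower bound let $\rho=L/r!$. If $f\in\cH(\beta,r!)$, then $\rho f\in\cH(\beta,L)$. Demand with mean $\rho f$ can be simulated from demand with mean $f$ by keeping each sale with probability $\rho$, and the regret of any price sequence is then multiplied by $\rho$. So the minimax regret on $\cH(\beta,L)$ is at least $\rho$ times that on $\cH(\beta,r!)$.

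(iii) By \eqref{eq:low1} with $L=r!$, we have $B\le\Gamma\,T^{(\beta+1)/(2\beta+1)}$. Substitute this into \eqref{eq:low2}.
\end{proof}

\section{Related Material}

The first lemma follows from Bernstein's classical comparison argument, which we include for completeness.

\begin{lemma}[Weighted Bernstein inequality]\label{lem:bernstein}
Let $1\le m\le n$ and let $V\in\cC_m$ be strictly positive. There is a continuous $\omega\ge0$ with $\int_0^\pi\omega\le2\pi m$ such that, for all $Q\in\cC_n$ and all $x$,
\[
|Q'(x)|\le\Big(2\big(n+\omega(x)\big)V(x)+|V'(x)|\Big)\max_{[0,\pi]}\frac{|Q|}V .
\]
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem, $V(x)=|h(e^{ix})|^2$ for a polynomial $h$ of degree $r\le m$ whose zeros $\zeta_1,\dots,\zeta_r$ lie in the open unit disc. By scaling, assume $|Q|\le V$ on $[0,\pi]$, and hence on $\mathbb R$. Define polynomials $F$ and $G$ by
\[
F(e^{ix})=e^{inx}Q(x),\qquad G(\zeta)=\zeta^{2n-2r}h(\zeta)^2 .
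\]
Then $\deg F\le2n=\deg G$, all zeros of $G$ lie in the open disc, and $|F|\le|G|$ on the unit circle.

For complex $t$ with $|t|>1$, Rouch\'e's theorem shows that $tG-F$ has $2n$ zeros in the open disc. These are all its zeros. By the Gauss--Lucas theorem, neither $tG'-F'$ nor $G'$ vanishes on the circle. Since $t$ is arbitrary, $|F'|\le|G'|$ there.

Let $U(x)=e^{ix}h'(e^{ix})/h(e^{ix})=\sum_{j=1}^r(1-\zeta_je^{-ix})^{-1}$ and $\omega=\operatorname{Re}U$. Each summand has positive real part and has mean $1$ over a period. So $\omega\ge0$ and $\int_0^\pi\omega\le2\pi m$. Differentiating $\log V=2\log|h(e^{ix})|$ gives $V'/V=-2\operatorname{Im}U$. Since $Q$ is real,
\[
|Q'|\le|inQ+Q'|=|F'(e^{ix})|\le|G'(e^{ix})|=V\,|2n-2r+2U|\le2(n+\omega)V+|V'| .\qedhere
\]
\end{proof}

\begin{lemma}[Jackson]\label{lem:jackson}
If $f\in\cH(\beta,L)$ and $j\ge\max\{1,2\varpi\}$ is an integer, then $\cE_{j+1}(f)\le6L(6D/j)^\beta$.
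\end{lemma}

\begin{proof}
For continuous $\phi$ on $[-1,1]$, let $e_j(\phi)$ be its uniform distance to the polynomials of degree at most $j$. Jackson's theorem \cite[Theorem~1.4]{Riv} states that, for $j\ge1$,
\[
e_j(\phi)\le6\sup_{|s-s'|\le1/j}|\phi(s)-\phi(s')| .
\]
If $\phi$ is continuously differentiable, apply this to $\phi$ minus a primitive of the best approximation of $\phi'$. This gives $e_j(\phi)\le(6/j)\,e_{j-1}(\phi')$.

Let $\phi$ be $f$ rescaled to $[-1,1]$, so that its H\"older constant is $L(D/2)^\beta$. Use the last inequality $\varpi$ times and then Jackson's theorem. Every degree that occurs is at least $j/2$, so
\[
e_j(\phi)\le(12/j)^\varpi\cdot6L(D/2)^\beta(2/j)^{\beta-\varpi}\le6L(6D/j)^\beta .\qedhere
\]
\end{proof}

\end{document}
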